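\documentclass[10pt]{amsart}
\usepackage{hyperref,enumerate,amssymb,mathtools,amsthm,bm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\rT}{\mathrm{T}}
\newcommand{\rF}{\mathrm{F}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\brho}{\bm{\rho}}
\newcommand{\bsig}{\bm{\sigma}}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}

\begin{document}
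\title[On multipartite quantum optimal transport]{On Multipartite Quantum Optimal Transport and $\alpha$-$z$ R\'enyi Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the $d$-partite quantum optimal transport problem of Cole, Eckstein, Friedland and \.Zyczkowski when every party holds many copies of its state and the correlations between the parties are unrestricted. For positive definite marginals we find a single-copy formula for the exponential rate of every unitarily invariant cost. For the two costs proposed by these authors the formula holds for all marginals. In the transport between $\ell$ parties in a state $\rho$ and $\ell$ parties in a state $\sigma$, the rate is the Chernoff quantity of the $\alpha$-$z$ R\'enyi divergences with $z=\ell$. For the bosonic cost it is a maximum over cycles of parties. Separable couplings reach only the rate of the closest pair, while an entangled coupling can do exponentially better along a cycle of any length. The main tool is a multipartite strengthening of the $\alpha$-$z$ data processing inequality for $\alpha<1$, which we show to be asymptotically sharp for all marginals. It also gives the error exponents of quantum hypothesis testing under unknown correlations between laboratories.
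\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}
\subsection{Multipartite transport costs and their rates}
Let $\Omega_n$ be the set of density matrices on $\cH_n=\C^n$. For a tuple $\brho=(\rho_1,\ldots,\rho_d)\in\Omega_n^d$ let $\Gamma^Q(\brho)$ be the set of its couplings, that is, of states on $\cH_n^{\otimes d}$ with one-party marginals $\rho_1,\ldots,\rho_d$. A Hermitian cost matrix $C$ defines the transport cost
\begin{equation*}
\rT^Q_C(\brho)=\min_{\omega\in\Gamma^Q(\brho)}\tr C\omega .
\end{equation*}
Cole, Eckstein, Friedland and \.Zyczkowski \cite[Section 7]{CEFZ} single out two choices of $C$. For $d=2\ell$, the matrix $C^Q=\frac12(\I-S)$, where $S$ exchanges the first $\ell$ parties with the last $\ell$, gives a semidistance between $\ell$-tuples of states. For any $d$, the bosonic cost $C^B$ is the projection onto the complement of the symmetric tensors. They compute $\rT^Q_{C^B}$ in terms of permanents when at least $d-1$ of the states are pure, and bound it by the cost of the product coupling otherwise.

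The subsequent work known to us on these costs concerns two parties. There the SWAP-fidelity $1-2\rT^Q_{C^Q}$ lies between the fidelity and its square root \cite{ZYYY} and is supermultiplicative \cite{CEFZ,FECZ}. It is not monotone under channels, but becomes so after a maximally mixed ancilla is added \cite{MH}. The root of the cost violates the triangle inequality in dimension three \cite{Mil1}, as it does for every other admissible cost matrix \cite{GJY}, while its restriction to separable couplings is a distance \cite{Mil2}.

Both $C^Q$ and $C^B$ have the form
\begin{equation}\label{cost}
C=\sum_{\pi\in\Sigma_d}f(\pi)U_\pi,\qquad f(\pi^{-1})=\overline{f(\pi)},
\end{equation}
where $\Sigma_d$ is the symmetric group and $U_\pi(x_1\otimes\cdots\otimes x_d)=x_{\pi(1)}\otimes\cdots\otimes x_{\pi(d)}$. By Schur--Weyl duality, \eqref{cost} describes all cost matrices that commute with $V^{\otimes d}$ for every unitary $V$. A fixed function $f$ defines a cost in every dimension. States with mutually orthogonal ranges have the cost $f(\id)$, and we call
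\begin{equation*}
\Delta_C(\brho)=f(\id)-\rT^Q_C(\brho)
\end{equation*}
the \emph{saving} of $\brho$. Now give each party $N$ copies of its state, so that $\brho$ is replaced by $\brho^{\otimes N}=(\rho_1^{\otimes N},\ldots,\rho_d^{\otimes N})$. Distinct states become almost orthogonal and the saving tends to zero. \emph{At what rate does it do so, and how does the rate depend on the number of parties?}

The answer is expressed through the quantities
\begin{equation}\label{defPhi}
\Phi_{a,b}(\rho,\sigma)=\big\|\rho^{a/2}\sigma^{b/2}\big\|_{2/(a+b)},\qquad a,b\in[0,1],
\end{equation}
where $\|\cdot\|_p$ is the Schatten norm. They reparametrize the $\alpha$-$z$ R\'enyi divergences $D_{\alpha,z}=\frac1{\alpha-1}\ln Q_{\alpha,z}$ of \cite{AD,JOPP}, since
\begin{equation}\label{defQ}
Q_{\alpha,z}(\rho,\sigma)=\tr\big(\sigma^{\frac{1-\alpha}{2z}}\rho^{\frac\alpha z}\sigma^{\frac{1-\alpha}{2z}}\big)^z=\Phi_{\frac\alpha z,\frac{1-\alpha}z}(\rho,\sigma)^{2z}.
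\end{equation}
For $0<\alpha<1$ the condition $a,b\le1$ reads $z\ge\max(\alpha,1-\alpha)$. This is exactly the range in which $D_{\alpha,z}$ obeys the data processing inequality \cite{Zha}. Let $\Pi_d$ be the simplex of probability vectors, and put
\begin{equation}\label{defLambda}
\Lambda_\pi(\brho)=\min_{\ba,\bb\in\Pi_d}\ \prod_{i=1}^d\Phi_{a_i,b_i}(\rho_i,\rho_{\pi(i)}).
\end{equation}
This is the minimum of a log-convex function of $2d$ real variables. We prove that for positive definite states of dimension $n\ge2$ and every nonscalar cost \eqref{cost},
\begin{equation}\label{mainrate}
\lim_{N\to\infty}\Delta_C(\brho^{\otimes N})^{1/N}=\max\{\Lambda_\pi(\brho):\ \pi\ne\id,\ f(\pi)\ne0\}.
\end{equation}
For $C^Q$ and $C^B$ no assumption on the states is needed.

The formula shows two effects of the number of parties. First, if $\ell$ parties hold $\rho$ and the other $\ell$ hold $\sigma$, the rate for $C^Q$ is
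\begin{equation}\label{zl}
\min_{0\le\alpha\le1}Q_{\alpha,\ell}(\rho,\sigma).
\end{equation}
Thus \emph{the parameter $z$ counts the parties}. For commuting states \eqref{zl} does not depend on $\ell$, because the parties may hold identical data. For noncommuting positive definite states it decreases strictly with $\ell$, from the quantum Chernoff coefficient \cite{ACM,NS} to its log-Euclidean analogue. Second, the rate for $C^B$ is not a function of the closest pair. This contrasts with the discrimination of several states, whose exponent is the least pairwise Chernoff distance \cite{Li}. We show that the pairwise answer is correct for separable couplings, and that entangled couplings can reduce the exponent by a factor arbitrarily close to two, but no more.

Behind the upper bounds is an inequality between two multipartite states $\omega,\tau$ and their marginals $\omega_i,\tau_i$. One case of it is
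\begin{equation}\label{introineq}
D_{\alpha,z}(\omega\|\tau)\ge\frac1d\sum_{i=1}^dD_{\alpha,dz}(\omega_i\|\tau_i),\qquad 0<\alpha<1,\quad z\ge\max(\alpha,1-\alpha).
\end{equation}
Data processing gives \eqref{introineq} with $z$ in place of $dz$, and $D_{\alpha,z}$ increases with $z$. The improvement is a quantitative form of the no-broadcasting theorem \cite{BCFJS}.

The closest earlier work on the meaning of $z$ is that of Verhagen, Tomamichel and Haapasalo \cite{VTH}. They show that the same family of divergences governs large-sample conversions between pairs of flat states, and of classical-quantum states with pure components. Our results concern arbitrary states, although flat pairs reappear in the lower bounds. Complex interpolation, which we use for \eqref{introineq}, was applied to data processing by Beigi \cite{Bei}; see also \cite{HJ}. The reduction of a tensor power to polynomially many eigenspaces is standard in hypothesis testing, see for instance \cite{Li}.

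\subsection{A short survey of the results}
Section \ref{sec:prel} collects the properties of $\Phi_{a,b}$ and $\Lambda_\pi$. In Section \ref{sec:ineq} we prove the general form of \eqref{introineq} (Theorem \ref{thm:ineq}), and show that it is asymptotically sharp for all marginals and all parameters (Theorem \ref{thm:sharp}). Section \ref{sec:inv} contains the proof of \eqref{mainrate} (Theorem \ref{thm:inv}).

Section \ref{sec:tuples} treats the transport between $\ell$-tuples (Theorem \ref{thm:tuples}). It also determines all pairs of error exponents for testing $\ell$ arbitrarily correlated laboratories (Theorem \ref{thm:test}). Section \ref{sec:boson} treats the bosonic cost (Theorem \ref{thm:boson}). Appendix \ref{app:qubit} evaluates \eqref{zl} for isospectral qubits. Appendix \ref{app:ring} gives, for each $d\ge3$, diagonal states whose bosonic rate is attained only by cycles through all $d$ parties.

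All upper bounds hold for every $N$. The lower bounds match them up to a factor $e^{-o(N)}$, which we do not determine.

\section{Preliminary results}\label{sec:prel}
This section has three parts. We fix the notation, state the known results that we use, and derive some elementary properties of \eqref{defPhi} and \eqref{defLambda}.

\subsection{Notation}
We write $[d]=\{1,\ldots,d\}$, $|\ba|=\sum_ia_i$, and $\be_i$ for the standard unit vectors. The $i$-th marginal of an operator $\omega$ on a tensor product is $\omega_i$. The definition of $\Gamma^Q$ is also used for parties of different dimensions. Powers of a positive semidefinite matrix are taken on its range, so $A^0$ is the projection onto the range of $A$. Formula \eqref{defPhi} is used for all $A,B\ge0$, and $\Phi_{0,0}(A,B)=\|A^0B^0\|_\infty$. The last expression in \eqref{defQ} defines $Q_{\alpha,z}$ for $\alpha\in\{0,1\}$.

The $i$-th marginal of $U_\pi\omega U_\pi^\dagger$ is $\omega_{\pi(i)}$. When each party consists of two subsystems, $U_\pi$ acts as $U_\pi\otimes U_\pi$. A \emph{cycle} is a permutation with exactly one nontrivial orbit, and its length is the size of that orbit.

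\subsection{Results from the literature}
We use H\"older's inequality for Schatten norms, the minimax theorem for bi-affine functions on compact convex sets, and the following facts.

\begin{enumerate}[(F1)]
\item The root fidelity $\Phi_{1,1}(A,B)=\|A^{1/2}B^{1/2}\|_1$ does not decrease under partial traces, and $\Phi_{1,1}(\sum_jA_j,\sum_jB_j)\ge\sum_j\Phi_{1,1}(A_j,B_j)$. It equals the largest overlap of purifications of $A$ and $B$. See \cite[Section 3.2]{Wat}.
\item Let $G$ be a bounded continuous matrix function on the strip $0\le\Re w\le1$, holomorphic inside. Let $u$ be an affine function from $[0,1]$ to $[0,1]$. Then, for $0<\theta<1$,
\[
\|G(\theta)\|_{1/u(\theta)}\le\sup_{\Re w=0}\|G(w)\|_{1/u(0)}^{1-\theta}\ \sup_{\Re w=1}\|G(w)\|_{1/u(1)}^{\theta}.
\]
This is the three-lines theorem for Schatten norms, see \cite[Theorem 2]{Bei}.
\item For $A,B\ge0$ and $\alpha\in[0,1]$ one has $\min_{0\le T\le\I}\big(\tr A(\I-T)+\tr BT\big)\le\tr A^\alpha B^{1-\alpha}$ \cite{ACM}.
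\item For $\rho,\sigma>0$ and $0<\alpha<1$, the function $z\mapsto Q_{\alpha,z}(\rho,\sigma)$ is nonincreasing \cite{Ara}, and it is strictly decreasing unless $\rho\sigma=\sigma\rho$ \cite{FS,Hia}. By the Lie--Trotter formula its limit is $\tr\exp(\alpha\ln\rho+(1-\alpha)\ln\sigma)$.
\end{enumerate}

\subsection{Some properties of $\Phi_{a,b}$ and $\Lambda_\pi$}
\begin{proposition}\label{prop:Phi}
Let $A,B\ge0$ and $a,b\in[0,1]$.
\begin{enumerate}[(a)]
\item $\Phi_{a,b}(A,B)=\Phi_{b,a}(B,A)$ is continuous in $(a,b)$ and multiplicative under tensor products. It vanishes if and only if $AB=0$.
\item If $0\le A'\le A$ and $0\le B'\le B$, then $\Phi_{a,b}(A',B')\le\Phi_{a,b}(A,B)$.
\item $\Phi_{a,b}(A,B)$ is log-convex in $(a,b)$.
\item For states, $\Phi_{a,b}(\rho,\sigma)$ is nonincreasing in $a$ and in $b$. Moreover $\Phi_{a,b}(\rho,\sigma)\le1=\Phi_{a,b}(\rho,\rho)$.
\end{enumerate}
\end{proposition}
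\begin{proof}
(a) This is clear from the definition and our convention on powers.

\noindent(b) The squared singular values of $A^{a/2}B^{b/2}$ are the eigenvalues of $B^{b/2}A^aB^{b/2}$. They increase with $A$, since $A\mapsto A^a$ is operator monotone. The case of $B$ is symmetric.

\noindent(c) Apply (F2) to $A^{a(w)/2}B^{b(w)/2}$ with $a(w),b(w)$ affine. Imaginary powers are contractions, so they do not increase the norms on the boundary.

\noindent(d) Use H\"older's inequality and $\|\rho^{t/2}\|_{2/t}=1$ for $t\ge0$.
\end{proof}

\begin{lemma}\label{lem:cycle}
For a cycle $\gamma$, the number $\Lambda_\gamma(\brho)$ does not change if the parties fixed by $\gamma$ are deleted. If $\gamma$ occurs in the cycle decomposition of $\pi$, then $\Lambda_\pi(\brho)\le\Lambda_\gamma(\brho)$.
\end{lemma}
\begin{proof}
We use Proposition \ref{prop:Phi}(d). A fixed party contributes the factor $1$ to \eqref{defLambda}, and passing its weights to a moved party does not increase the product. Hence the minimum for $\gamma$ is attained at weights supported on the moved parties. With these weights, the remaining factors for $\pi$ are at most $1$.
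\end{proof}

\begin{lemma}\label{lem:complete}
Let $\omega'\ge0$ satisfy $\omega'_i\le\rho_i$ for $i\in[d]$. Then $\omega'+\eta\in\Gamma^Q(\brho)$ for some tensor product $\eta$ of $d$ positive semidefinite matrices.
\end{lemma}
\begin{proof}
Let $t=1-\tr\omega'$. Take $\eta=t^{1-d}\bigotimes_i(\rho_i-\omega_i')$ if $t>0$, and $\eta=0$ if $t=0$.
\end{proof}

\section{A sharp inequality between two states and their marginals}\label{sec:ineq}
The two theorems of this section underlie the rest of the paper.

\begin{theorem}\label{thm:ineq}
Let $\omega,\tau\ge0$ act on $\cH_{n_1}\otimes\cdots\otimes\cH_{n_d}$. If $\ba,\bb\in\R_+^d$ satisfy $|\ba|\le1$ and $|\bb|\le1$, then
\begin{equation}\label{ineq}
\Phi_{|\ba|,|\bb|}(\omega,\tau)\le\prod_{i=1}^d\Phi_{a_i,b_i}(\omega_i,\tau_i).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:sharp}
Let $\rho_i,\sigma_i\in\Omega_{n_i}$ for $i\in[d]$, and let $a,b\in[0,1]$. Then
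\begin{equation}\label{sharp}
\lim_{N\to\infty}\ \sup_{\substack{\omega\in\Gamma^Q(\brho^{\otimes N})\\ \tau\in\Gamma^Q(\bsig^{\otimes N})}}\Phi_{a,b}(\omega,\tau)^{1/N}
=\min_{\substack{\ba,\bb\in\R_+^d\\|\ba|=a,\ |\bb|=b}}\ \prod_{i=1}^d\Phi_{a_i,b_i}(\rho_i,\sigma_i).
\end{equation}
\end{theorem}

The choice $a_i=t_i\alpha/z$, $b_i=t_i(1-\alpha)/z$ in \eqref{ineq} gives the following statement, which contains \eqref{introineq}.

\begin{corollary}\label{cor:az}
Let $\omega,\tau$ be $d$-partite states, $0<\alpha<1$ and $z\ge\max(\alpha,1-\alpha)$. For every $\mathbf t\in\Pi_d$ with positive entries,
\[
D_{\alpha,z}(\omega\|\tau)\ge\sum_{i=1}^dt_i\,D_{\alpha,z/t_i}(\omega_i\|\tau_i).
\]
\end{corollary}

Suppose, for example, that a channel maps $\rho,\sigma>0$ to bipartite states that have both marginals equal to $\rho$ and to $\sigma$, respectively. Data processing and the corollary give $D_{\alpha,z}(\rho\|\sigma)\ge D_{\alpha,2z}(\rho\|\sigma)$. By (F4) the states commute, as in \cite{BCFJS}.

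\subsection{Proof of Theorem \ref{thm:ineq}}
Assume first that $\omega,\tau>0$. We prove the stronger inequality
\begin{equation}\label{ineqM}
\big\|\omega^{|\ba|/2}(M_1\otimes\cdots\otimes M_d)\tau^{|\bb|/2}\big\|_{2/(|\ba|+|\bb|)}
\le\prod_{i=1}^d\big\|\omega_i^{a_i/2}M_i\tau_i^{b_i/2}\big\|_{2/(a_i+b_i)}
\end{equation}
for all matrices $M_1,\ldots,M_d$. The admissible pairs $(\ba,\bb)$ form a polytope, whose vertices are the pairs with $\ba,\bb\in\{\mathbf0,\be_1,\ldots,\be_d\}$. Let $\mathcal S$ be the set of admissible pairs for which \eqref{ineqM} holds for all $M_i$. We show that $\mathcal S$ contains the vertices and is convex.

Write $M=\bigotimes_kM_k$, and let $\widehat M_i$ be $M_i$ tensored with the identity on the other parties. Then
\[
\|\omega^{1/2}\widehat M_i\|_2=\|\omega_i^{1/2}M_i\|_2,\qquad \|\widehat M_j\tau^{1/2}\|_2=\|M_j\tau_j^{1/2}\|_2 .
\]
The operators $\widehat M_k$ commute and their product is $M$. So H\"older's inequality gives \eqref{ineqM} at $(\mathbf0,\mathbf0)$, $(\be_i,\mathbf0)$, $(\mathbf0,\be_j)$, and at $(\be_i,\be_j)$ for $i\ne j$. For the vertex $(\be_i,\be_i)$ let $W=\bigotimes_{k\ne i}M_k$. The $i$-th marginal of $M\tau M^\dagger$ is at most $\|W\|_\infty^2M_i\tau_iM_i^\dagger$. Hence (F1) and Proposition \ref{prop:Phi}(b) give
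\[
\|\omega^{1/2}M\tau^{1/2}\|_1=\Phi_{1,1}(\omega,M\tau M^\dagger)\le\|W\|_\infty\,\|\omega_i^{1/2}M_i\tau_i^{1/2}\|_1,
\]
which is \eqref{ineqM}.

To prove convexity, let $\ba(w),\bb(w)$ be affine functions of $w\in\C$ whose values at $w=0$ and $w=1$ lie in $\mathcal S$. Fix $0<\theta<1$ and nonzero matrices $M_i$. Put
\[
u_i(w)=\tfrac12\big(a_i(w)+b_i(w)\big),\qquad Z_i=\omega_i^{a_i(\theta)/2}M_i\tau_i^{b_i(\theta)/2},
\]
and scale $M_i$ so that $\|Z_i\|_{1/u_i(\theta)}=1$. If $u_i(\theta)>0$, take the polar decomposition $Z_i=V_i(Z_i^\dagger Z_i)^{1/2}$ and define
\[
Z_i(w)=V_i(Z_i^\dagger Z_i)^{u_i(w)/(2u_i(\theta))}.
\]
If $u_i(\theta)=0$, then $u_i$ vanishes identically and we put $Z_i(w)=Z_i$. In both cases $Z_i(\theta)=Z_i$, and $\|Z_i(w)\|_{1/u_i(j)}=1$ on the line $\Re w=j$, for $j=0,1$. Define
\[
M_i(w)=\omega_i^{-a_i(w)/2}Z_i(w)\tau_i^{-b_i(w)/2},\qquad
G(w)=\omega^{|\ba(w)|/2}\Big(\bigotimes_iM_i(w)\Big)\tau^{|\bb(w)|/2},
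\]
where $|\ba(w)|$ still denotes the sum of the coordinates. The function $G$ is entire and bounded on the strip. Imaginary powers of positive definite matrices are unitary. Therefore, on the line $\Re w=j$, inequality \eqref{ineqM} at $(\ba(j),\bb(j))$ for the matrices $M_i(w)$ gives
\[
\|G(w)\|_{1/u(j)}\le\prod_i\|Z_i(w)\|_{1/u_i(j)}=1,\qquad u=\sum_iu_i .
\]
By (F2), $\|G(\theta)\|_{1/u(\theta)}\le1$. Since $M_i(\theta)=M_i$, this is \eqref{ineqM} at $(\ba(\theta),\bb(\theta))$.

Taking $M_i=\I$ proves \eqref{ineq} for $\omega,\tau>0$. If all $a_i,b_i$ are positive, both sides of \eqref{ineq} are continuous in $\omega,\tau$, so it extends to $\omega,\tau\ge0$. The remaining values of $\ba,\bb$ follow from Proposition \ref{prop:Phi}(a).\qed

\subsection{Flat blocks}
Let $A,B\ge0$ and $p,q,c>0$. A \emph{$(p,q,c)$-block} for $(A,B)$ consists of two orthonormal systems $x^1,\ldots,x^k$ and $y^1,\ldots,y^k$ such that
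\[
\frac pk\sum_j\pr{x^j}\le A,\qquad\frac qk\sum_j\pr{y^j}\le B,\qquad
\langle x^j|y^l\rangle=c^{(j)}\delta_{jl}\ \text{ with } c^{(j)}\ge c.
\]
The tensor product of blocks for $(A,B)$ and $(A',B')$ is a block for $(A\otimes A',B\otimes B')$, and the parameters multiply.

\begin{lemma}\label{lem:block}
Let $A,B\ge0$ act on $\cH_n$, with $AB\ne0$, and put $\kappa_m=(m+1)^{2n}(1+m\ln n)$. There is a finite family of blocks for $(A^{\otimes m},B^{\otimes m})$ such that, for every $a,b\in[0,1]$, one of them satisfies
\[
p^{a/2}q^{b/2}c\ge\Phi_{a,b}(A,B)^m/\kappa_m .
\]
\end{lemma}
\begin{proof}
Write $A^{\otimes m}=\sum_\lambda\lambda P_\lambda$ and $B^{\otimes m}=\sum_\mu\mu P'_\mu$, summing over the distinct positive eigenvalues. Each sum has at most $(m+1)^n$ terms. Take singular value decompositions $P_\lambda P'_\mu=\sum_jc^{(j)}|x^j\rangle\langle y^j|$ with $c^{(1)}\ge c^{(2)}\ge\cdots>0$. The vectors $x^j$ and $y^j$ lie in the ranges of $P_\lambda$ and $P'_\mu$, so $\langle x^j|y^l\rangle=c^{(j)}\delta_{jl}$. Thus the first $k$ pairs form a $(k\lambda,k\mu,c^{(k)})$-block. Our family consists of these blocks, for all $\lambda,\mu,k$.

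Let $u=(a+b)/2$. By the triangle inequality there are $\lambda,\mu$ with
\[
\Phi_{a,b}(A,B)^m\le(m+1)^{2n}\lambda^{a/2}\mu^{b/2}\|P_\lambda P'_\mu\|_{1/u}.
\]
Let $k$ maximize $k^uc^{(k)}$. Then $c^{(j)}\le j^{-u}k^uc^{(k)}$ for all $j$. As $\sum_{j\le n^m}1/j\le1+m\ln n$ and $u\le1$, we get $\|P_\lambda P'_\mu\|_{1/u}\le(1+m\ln n)k^uc^{(k)}$. Finally, $\lambda^{a/2}\mu^{b/2}k^u=(k\lambda)^{a/2}(k\mu)^{b/2}$.
\end{proof}

The block in Lemma \ref{lem:block} depends on $(a,b)$. The next proposition removes this dependence.

\begin{proposition}\label{prop:blocks}
Let $A_i,B_i\ge0$ with $A_iB_i\ne0$ for $i\in[d]$, and let $\cK\subset[0,1]^d\times[0,1]^d$ be nonempty, compact and convex. Put $\Lambda=\min_{(\ba,\bb)\in\cK}\prod_i\Phi_{a_i,b_i}(A_i,B_i)$. For every $N$ there are $(p_i,q_i,c_i)$-blocks for $(A_i^{\otimes N},B_i^{\otimes N})$, $i\in[d]$, such that
\begin{equation}\label{blocks}
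\min_{(\ba,\bb)\in\cK}\ \prod_{i=1}^dp_i^{a_i/2}q_i^{b_i/2}c_i\ge\Lambda^Ne^{-o(N)}.
\end{equation}
\end{proposition}
\begin{proof}
For a $d$-tuple $\mathbf f$ of blocks let $L_{\mathbf f}(\ba,\bb)$ be the logarithm of the product in \eqref{blocks}. It is affine in $(\ba,\bb)$ and additive under tensor products of blocks. Fix $m$, and let $\mathcal F$ be the finite set of $d$-tuples of blocks from Lemma \ref{lem:block}. With $n$ the largest of the dimensions,
\[
\max_{\mathbf f\in\mathcal F}L_{\mathbf f}(\ba,\bb)\ge\mu_m:=m\ln\Lambda-d\ln\kappa_m\qquad\text{on }\cK .
\]
By the minimax theorem there is a probability vector $(w_{\mathbf f})$ with $\sum_{\mathbf f}w_{\mathbf f}L_{\mathbf f}\ge\mu_m$ on all of $\cK$. Take the tensor product of $\lfloor w_{\mathbf f}N/m\rfloor$ copies of each $\mathbf f$. At most $m|\mathcal F|$ of the $N$ copies are left over, and on each of them we use a fixed tuple of single-copy blocks. The resulting tuple has $L\ge N\mu_m/m-O(1)$ on $\cK$, where the constant depends on $m$ but not on $N$. Since $\mu_m/m\to\ln\Lambda$, it remains to let $m$ grow slowly enough with $N$.
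\end{proof}

Whenever we apply Proposition \ref{prop:blocks}, we write
\[
p=\min_ip_i,\qquad q=\min_iq_i,\qquad c=\prod_ic_i .
\]
We also let $(x_i,y_i)$ be a uniformly random pair $(x^j,y^j)$ from the $i$-th block, chosen independently for each $i$. Then
\begin{equation}\label{random}
p\,\E\pr{x_i}\le A_i^{\otimes N},\qquad q\,\E\pr{y_i}\le B_i^{\otimes N},\qquad\langle x_i|y_i\rangle\ge c_i .
\end{equation}
The product vectors $X=\bigotimes_ix_i$ and $Y=\bigotimes_iy_i$ satisfy $\langle X|Y\rangle\ge c$.

\subsection{Proof of Theorem \ref{thm:sharp}}
Let $\Lambda$ be the right side of \eqref{sharp}. Theorem \ref{thm:ineq} gives $\Phi_{a,b}(\omega,\tau)\le\Lambda^N$, so we may assume $\Lambda>0$. Apply Proposition \ref{prop:blocks} to the pairs $(\rho_i,\sigma_i)$, with $\cK=\{|\ba|=a,\ |\bb|=b\}$. The left side of \eqref{blocks} is then $p^{a/2}q^{b/2}c$.

Put $\omega'=p\,\E\pr X$ and $\tau'=q\,\E\pr Y$. These equal $pP/k$ and $qP'/k$, where $P,P'$ are projections of the same rank $k$, and $PP'$ has $k$ singular values that are at least $c$. Hence $\Phi_{a,b}(\omega',\tau')\ge p^{a/2}q^{b/2}c$. By \eqref{random} and Lemma \ref{lem:complete} there are couplings $\omega\ge\omega'$ and $\tau\ge\tau'$. Proposition \ref{prop:Phi}(b) gives $\Phi_{a,b}(\omega,\tau)\ge\Lambda^Ne^{-o(N)}$.\qed

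\begin{remark}
Already the case $a=b=1$ of \eqref{sharp}, the largest fidelity between two couplings, involves the whole family \eqref{defPhi}. Let $d=2$, let $(\rho_1,\sigma_1)=(\rho,\sigma)$ with $\rho\sigma\neq0$, and for $r,s\ge0$ let
\[
\rho_2=\diag(e^{-2r},1-e^{-2r},0),\qquad\sigma_2=\diag(e^{-2s},0,1-e^{-2s}).
\]
The logarithm of the rate is $\min_{a,b\in[0,1]}\big(\ln\Phi_{a,b}(\rho,\sigma)+ar+bs\big)-r-s$. By Proposition \ref{prop:Phi} and Legendre duality, these rates determine $D_{\alpha,z}(\rho\|\sigma)$ for all $0<\alpha<1$ and $z\ge\max(\alpha,1-\alpha)$.
\end{remark}

\section{The rate of a unitarily invariant cost}\label{sec:inv}
We now prove \eqref{mainrate}, under a weaker assumption than positive definiteness.

\begin{theorem}\label{thm:inv}
Let $C$ be given by \eqref{cost}, with $f(\pi)\ne0$ for some $\pi\ne\id$, and let $\brho\in\Omega_n^d$.
\begin{enumerate}[(a)]
\item For all $N$, all $\pi$ and all $\omega\in\Gamma^Q(\brho^{\otimes N})$ one has $|\tr U_\pi\omega|\le\Lambda_\pi(\brho)^N$. Hence
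\[
|\Delta_C(\brho^{\otimes N})|\le\sum_{\pi\ne\id}|f(\pi)|\,\Lambda_\pi(\brho)^N .
\]
\item If the ranges of $\rho_1,\ldots,\rho_d$ contain a common two-dimensional subspace, then $\Delta_C(\brho^{\otimes N})>0$ for large $N$, and \eqref{mainrate} holds.
\end{enumerate}
\end{theorem}

Some assumption is needed in (b). For three nonorthogonal real pure states and $C=\mathrm i(U_\gamma-U_\gamma^\dagger)$, with $\gamma$ a cycle of length three, the saving is zero for all $N$, while $\Lambda_\gamma>0$.

The difficulty in (b) is that different permutations may cancel. We first isolate a single permutation by means of an ancilla, and then obtain the ancilla from a bounded number of copies of the states themselves. Maximally mixed ancillas and twirling were used for the two-party cost in \cite{MH}.

\subsection{Isolating one permutation}
For $D\ge d$ let $v=|1\rangle\cdots|d\rangle\in\cH_D^{\otimes d}$ and $v_\pi=U_\pi v$. The vectors $v_\pi$ are orthonormal. By \emph{twirling} we mean averaging the conjugation by $V^{\otimes d}$ over the Haar measure on the unitary group of $\cH_D$. Twirling preserves the expectation of every $U_\pi$ and makes each marginal on $\cH_D$ maximally mixed.

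\begin{lemma}\label{lem:isolate}
Let $\omega,\tau\in\Gamma^Q(\brho)$, $\pi\ne\id$ and $D\ge d$. There is a coupling $\vartheta$ of the states $\rho_i\otimes\I_D/D$ with
\[
\tr C\vartheta=f(\id)-|f(\pi)|\,\Phi_{1,1}(\omega,U_\pi\tau U_\pi^\dagger).
\]
\end{lemma}
\begin{proof}
By (F1), and after adjusting a phase, there are purifications $\Psi$ of $\omega$ and $\Psi'$ of $\tau$ with
\[
f(\pi)\langle\Psi|U_\pi|\Psi'\rangle=-|f(\pi)|\,\Phi_{1,1}(\omega,U_\pi\tau U_\pi^\dagger).
\]
Here $U_\pi$ acts trivially on the purifying system. Let $\Theta=(\Psi\otimes v_\pi+\Psi'\otimes v)/\sqrt2$. For $\nu\ne\id$,
\[
\langle\Theta|U_\nu\otimes U_\nu|\Theta\rangle=\tfrac12\delta_{\nu,\pi}\langle\Psi|U_\pi|\Psi'\rangle+\tfrac12\delta_{\nu,\pi^{-1}}\overline{\langle\Psi|U_\pi|\Psi'\rangle}.
\]
So $\Theta$ has the required cost. The vectors $v$ and $v_\pi$ are orthogonal in at least two factors, so the cross terms do not contribute to the one-party marginals. The $i$-th marginal is therefore $\rho_i\otimes\frac12(\pr i+\pr{\pi(i)})$. Trace out the purifying system and twirl the ancillas.
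\end{proof}

\begin{lemma}\label{lem:neutral}
Assume that the ranges of $\rho_1,\ldots,\rho_d$ contain a common two-dimensional subspace. Then there are an integer $m$, a number $h>0$, a projection $P$ of rank $D\ge d$ on $\cH_n^{\otimes m}$, and a $d$-partite operator $\eta\ge0$ such that
\[
\eta_i=\rho_i^{\otimes m}-hP/D\quad(i\in[d]),\qquad\tr U_\nu\eta=0\quad(\nu\ne\id).
\]
\end{lemma}
\begin{proof}
After replacing the states by a fixed tensor power, we may assume that their ranges share a subspace $\cH_{D_0}$ with $D_0\ge d$. Let $\mu$ be the maximally mixed state on it. Write $\rho_i=(1-\varepsilon)\rho_i'+\varepsilon\mu$ with states $\rho_i'$ and $0<\varepsilon<1$.

Let $g$ be a function on $\Sigma_d\setminus\{\id\}$ with $g(\nu^{-1})=\overline{g(\nu)}$ and $\sum_\nu|g(\nu)|\le1$. We claim that some $\xi_g\in\Gamma^Q(\mu,\ldots,\mu)$ has $\tr U_\nu\xi_g=g(\nu)$ for all $\nu\ne\id$. Indeed, the projection $R$ onto the span of the vectors $v_\pi$ commutes with all $U_\nu$, and $\tr U_\nu R=0$ for $\nu\ne\id$. Hence $R\big(\I+\sum_\nu g(\nu)U_\nu^\dagger\big)/d!$ is a state with the required expectations, and its twirl is $\xi_g$.

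Put $\eta'=\bigotimes_i\rho'_i$ and $\varphi(\nu)=\tr U_\nu\eta'$. Choose $k\ge d!/\varepsilon$, and let $g=-(1-\varepsilon)\varphi/(k\varepsilon)$. This function meets the conditions above. For $J\subsetneq[k]$ let $\eta^J$ be a tensor product of $k$ states: $\eta'$ in the positions outside $J$, and in each position of $J$ the state $\xi_g$ if $|J|=1$, or $\xi_0$ if $|J|\ge2$. Define
\[
\eta=\sum_{J\subsetneq[k]}\varepsilon^{|J|}(1-\varepsilon)^{k-|J|}\eta^J .
\]
Expanding $\rho_i^{\otimes k}$ shows that $\eta_i=\rho_i^{\otimes k}-\varepsilon^k\mu^{\otimes k}$. For $\nu\ne\id$ only the sets with $|J|\le1$ contribute to $\tr U_\nu\eta$, and they give
\[
(1-\varepsilon)^k\varphi(\nu)^k+k\varepsilon(1-\varepsilon)^{k-1}\varphi(\nu)^{k-1}g(\nu)=0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:inv}}
(a) We have $|\tr U_\pi\omega|\le\|\omega^{1/2}U_\pi\omega^{1/2}\|_1=\Phi_{1,1}(\omega,U_\pi\omega U_\pi^\dagger)$. Apply Theorem \ref{thm:ineq} with $\ba,\bb\in\Pi_d$.

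\noindent(b) Fix $\pi\ne\id$ with $f(\pi)\ne0$. Since no two of the states are orthogonal, $\Lambda_\pi(\brho)>0$. By Theorem \ref{thm:sharp}, with $a=b=1$ and $\sigma_i=\rho_{\pi(i)}$, there are $\omega,\tau\in\Gamma^Q(\brho^{\otimes N})$ such that
\[
\Phi_{1,1}(\omega,U_\pi\tau U_\pi^\dagger)\ge\Lambda_\pi(\brho)^Ne^{-o(N)}.
\]
Take $m,h,P,\eta$ from Lemma \ref{lem:neutral}. Take $\vartheta$ from Lemma \ref{lem:isolate}, with the range of $P$ as the ancilla. Then $\omega\otimes\eta+h\vartheta$ belongs to $\Gamma^Q(\brho^{\otimes(N+m)})$, and the first summand has the cost $(1-h)f(\id)$. Therefore
\[
\Delta_C(\brho^{\otimes(N+m)})\ge h\,|f(\pi)|\,\Lambda_\pi(\brho)^Ne^{-o(N)}.
\]
The numbers $m$ and $h$ do not depend on $N$. Together with (a) this proves \eqref{mainrate}.\qed

\section{Transport between $\ell$-tuples and hypothesis testing}\label{sec:tuples}
In this section $\brho,\bsig\in\Omega_n^\ell$ are arbitrary. Their SWAP-fidelity is
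\[
\rF_S(\brho,\bsig)=1-2\,\rT^Q_{C^Q}(\rho_1,\ldots,\rho_\ell,\sigma_1,\ldots,\sigma_\ell)=\max_\omega\tr S\omega,
\]
where $\omega$ runs over the couplings of all $2\ell$ states. For $\alpha\in[0,1]$ put
\[
\Xi_\alpha(\brho,\bsig)=\min\Big\{\prod_{i=1}^\ell\Phi_{a_i,b_i}(\rho_i,\sigma_i)^2:\ \ba,\bb\in\R_+^\ell,\ |\ba|=\alpha,\ |\bb|=1-\alpha\Big\}.
\]

\begin{theorem}\label{thm:tuples}
Let $\Xi=\min_{0\le\alpha\le1}\Xi_\alpha(\brho,\bsig)$.
\begin{enumerate}[(a)]
\item For all $N$ one has $0\le\rF_S(\brho^{\otimes N},\bsig^{\otimes N})\le\Xi^N$, and
\[
\lim_{N\to\infty}\rF_S(\brho^{\otimes N},\bsig^{\otimes N})^{1/N}=\Xi .
\]
This rate is attained by fully separable couplings.
\item If $\rho_i=\rho$ and $\sigma_i=\sigma$ for all $i$, then $\Xi_\alpha=Q_{\alpha,\ell}(\rho,\sigma)$, so $\Xi$ equals \eqref{zl}.
\item If, in addition, $\rho,\sigma>0$ do not commute, then $\Xi$ decreases strictly with $\ell$. Its limit is $\min_\alpha\tr\exp(\alpha\ln\rho+(1-\alpha)\ln\sigma)$.
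\end{enumerate}
\end{theorem}

The same quantities solve a testing problem. Suppose that $\ell$ laboratories hold either the states $\rho_i^{\otimes N}$ or the states $\sigma_i^{\otimes N}$, and that nothing is known about the correlations between the laboratories. A joint test $0\le T\le\I$ has the worst-case errors
\[
\varepsilon_1(T)=\max_{\omega\in\Gamma^Q(\brho^{\otimes N})}\tr\omega(\I-T),\qquad
\varepsilon_2(T)=\max_{\tau\in\Gamma^Q(\bsig^{\otimes N})}\tr\tau T .
\]

\begin{theorem}\label{thm:test}
For $r,s\ge0$ let
\[
P_N=\min_T\big(e^{Nr}\varepsilon_1(T)+e^{Ns}\varepsilon_2(T)\big),\qquad
\Xi(r,s)=\min_{0\le\alpha\le1}e^{\alpha r+(1-\alpha)s}\,\Xi_\alpha(\brho,\bsig).
\]
Then $P_N\le\Xi(r,s)^N$ for all $N$, and $\lim_{N\to\infty}P_N^{1/N}=\Xi(r,s)$. In particular, tests with $\varepsilon_1\le e^{-Nr}$ and $\varepsilon_2\le e^{-Ns}$ exist for all $N$ if $\Xi(r,s)\le1$, and for only finitely many $N$ otherwise.
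\end{theorem}

For $\ell=1$ this is the known quantum Chernoff and Hoeffding bound \cite{ACM,Hay,Nag,NS}. For $\ell$ identical laboratories, Theorem \ref{thm:tuples}(b) shows that these bounds remain true with $D_{\alpha,1}$ replaced by $D_{\alpha,\ell}$. The case $r=s=0$ identifies the transport rate with the rate of the least total error.

\subsection{Proof of Theorem \ref{thm:tuples}}
(a) Let $(\ba,\bb)\in\Pi_{2\ell}$. In \eqref{defLambda}, for the permutation that defines $S$, use the two weight vectors $(\ba,\bb)$ and $(\bb,\ba)$. The parties $i$ and $\ell+i$ each contribute the factor $\Phi_{a_i,b_i}(\rho_i,\sigma_i)$. So Theorem \ref{thm:inv}(a) gives the upper bound. Since $\tr S(A\otimes B)=\tr AB\ge0$ for $A,B\ge0$, the product coupling shows that $\rF_S\ge0$.

Assume that $\Xi>0$. Apply Proposition \ref{prop:blocks} to the pairs $(\rho_i,\sigma_i)$, with $\cK=\Pi_{2\ell}$. The square of \eqref{blocks} reads $\min(p,q)c^2\ge\Xi^Ne^{-o(N)}$. By \eqref{random}, the operator
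\[
\omega'=\min(p,q)\ \E\big(\pr X\otimes\pr Y\big)
\]
has marginals bounded by the prescribed ones. Moreover $\tr S\omega'\ge\min(p,q)c^2$. Lemma \ref{lem:complete} completes $\omega'$ to a fully separable coupling, and the added term has a nonnegative expectation of $S$.

\noindent(b) By Proposition \ref{prop:Phi}(c), the minimum defining $\Xi_\alpha$ is attained at $a_i=\alpha/\ell$ and $b_i=(1-\alpha)/\ell$. Now use \eqref{defQ}.

\noindent(c) At $\alpha=0$ and $\alpha=1$ we have $Q_{\alpha,\ell}=1$. For $0<\alpha<1$, (F4) gives $Q_{\alpha,\ell+1}<Q_{\alpha,\ell}\le1$. So the minima decrease strictly. Their limit is found by exchanging the infima over $\ell$ and over $\alpha$.\qed

\subsection{Proof of Theorem \ref{thm:test}}
By the minimax theorem and (F3), for every $\alpha\in[0,1]$,
\begin{align*}
P_N&=\max_{\omega,\tau}\ \min_T\big(e^{Nr}\tr\omega(\I-T)+e^{Ns}\tr\tau T\big)\\
&\le e^{N(\alpha r+(1-\alpha)s)}\sup_{\omega,\tau}\Phi_{\alpha,1-\alpha}(\omega,\tau)^2 .
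\end{align*}
Theorem \ref{thm:ineq} bounds the supremum by $\Xi_\alpha^N$. This proves $P_N\le\Xi(r,s)^N$.

Assume that $\Xi(r,s)>0$. Apply Proposition \ref{prop:blocks} to the pairs $(e^r\rho_i,e^s\sigma_i)$, with $\cK=\Pi_{2\ell}$. It gives $\min(p,q)c^2\ge\Xi(r,s)^Ne^{-o(N)}$. By \eqref{random} and Lemma \ref{lem:complete}, every test satisfies
\[
e^{Nr}\varepsilon_1(T)\ge p\,\E\langle X|\I-T|X\rangle,\qquad e^{Ns}\varepsilon_2(T)\ge q\,\E\langle Y|T|Y\rangle .
\]
The Cauchy--Schwarz inequality gives
\[
c\le|\langle X|\I-T|Y\rangle|+|\langle X|T|Y\rangle|\le\sqrt{\langle X|\I-T|X\rangle}+\sqrt{\langle Y|T|Y\rangle}.
\]
Hence $P_N\ge\min(p,q)c^2/2$, which proves the limit. For the last assertion, note that $P_N\le1$ yields a test with the stated errors, and that any such test yields $P_N\le2$.\qed

\section{The rate of the bosonic cost}\label{sec:boson}
Put $K_d=\sum_{\pi\ne\id}U_\pi$. Since $C^B=\I-(\I+K_d)/d!$, the bosonic saving is
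\[
\Delta_{C^B}(\brho)=\frac1{d!}\max_{\omega\in\Gamma^Q(\brho)}\tr K_d\omega .
\]
For pure states $d!\,\Delta_{C^B}+1$ is the permanent of their Gram matrix. Let $\Delta^{\rm sep}_{C^B}$ be the same maximum, taken over fully separable couplings only. The following theorem holds for all marginals.

\begin{theorem}\label{thm:boson}
For $\brho\in\Omega_n^d$, $d\ge2$, put
\[
\Lambda=\max_{\gamma\text{ a cycle}}\Lambda_\gamma(\brho),\qquad
\chi=\max_{i<j}\ \min_{0\le\alpha\le1}\tr\rho_i^\alpha\rho_j^{1-\alpha}.
\]
Both savings are nonnegative, and the following statements hold.
\begin{enumerate}[(a)]
\item $\lim_{N\to\infty}\Delta_{C^B}(\brho^{\otimes N})^{1/N}=\Lambda$.
\item $\lim_{N\to\infty}\Delta^{\rm sep}_{C^B}(\brho^{\otimes N})^{1/N}=\chi$.
\item $\chi\le\Lambda\le\sqrt\chi$. For every $d\ge3$, the power $1/2$ in the upper bound cannot be increased, even for diagonal states.
\end{enumerate}
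\end{theorem}

\subsection{Adding a party}
The next lemma is an operator form of the permanent inequalities of Marcus \cite{Mar} and Lieb \cite{Lie}. We include the short proof.

\begin{lemma}\label{lem:add}
Let $\omega\ge0$ act on $\cH_n^{\otimes(d-1)}$ and let $\eta\ge0$ act on $\cH_n$. Then
\[
\tr K_d(\omega\otimes\eta)\ge(\tr K_{d-1}\omega)\tr\eta .
\]
In particular, $K_d$ has a nonnegative expectation on every tensor product of $d$ positive semidefinite matrices.
\end{lemma}
\begin{proof}
Let $J=\I+K_{d-1}$, and let $S_{jd}$ exchange the parties $j$ and $d$. The coset decomposition of $\Sigma_d$ gives
\[
\I+K_d=\frac1{(d-1)!}(J\otimes\I)\Big(\I+\sum_{j<d}S_{jd}\Big)(J\otimes\I).
\]
The operator $\tilde\omega=J\omega J/(d-1)!$ is positive semidefinite and has the trace $\tr J\omega$. Therefore
\[
\tr(\I+K_d)(\omega\otimes\eta)=(\tr J\omega)\tr\eta+\sum_{j<d}\tr\tilde\omega_j\eta\ge(\tr J\omega)\tr\eta .
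\]
Subtract $\tr\omega\tr\eta$. The last claim follows by induction from $K_1=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:boson}}
The product coupling and Lemma \ref{lem:add} show that both savings are nonnegative.

\smallskip\noindent(a) Theorem \ref{thm:inv}(a) and Lemma \ref{lem:cycle} give $\Delta_{C^B}(\brho^{\otimes N})\le\Lambda^N$. Assume that $\Lambda>0$, and let $\gamma$ be a shortest cycle with $\Lambda_\gamma=\Lambda$. By Lemmas \ref{lem:add} and \ref{lem:cycle}, it suffices to prove the lower bound after deleting the parties fixed by $\gamma$. So we may assume that $\gamma$ has length $d$. Then there is $\lambda\in(0,1)$ such that $\Lambda_\delta\le\lambda\Lambda$ for every shorter cycle $\delta$.

Apply Proposition \ref{prop:blocks} to the pairs $(\rho_i,\rho_{\gamma(i)})$, with $\cK=\Pi_d\times\Pi_d$. Relabel the second vectors so that the partner of $x_i$ is called $y_{\gamma(i)}$. Then
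\begin{gather*}
p\,\E\pr{x_i}\le\rho_i^{\otimes N},\qquad q\,\E\pr{y_i}\le\rho_i^{\otimes N},\\
\prod_i\langle x_i|y_{\gamma(i)}\rangle\ge c,\qquad\sqrt{pq}\,c\ge\Lambda^Ne^{-o(N)}.
\end{gather*}
With $X=\bigotimes_ix_i$ and $Y=\bigotimes_iy_i$ put
\[
W_\pi=\langle X|U_\pi|Y\rangle=\prod_{i=1}^d\langle x_i|y_{\pi(i)}\rangle .
\]
Thus $W_\gamma\ge c$. We show that the other terms of $\langle X|K_d|Y\rangle$ cannot cancel this one.

For a cycle $\delta$ with nontrivial orbit $I$ let $w_\delta=\prod_{i\in I}|\langle x_i|y_{\delta(i)}\rangle|$. Consider the operators
\[
p\,\E\bigotimes_{i\in I}\pr{x_i}\qquad\text{and}\qquad q\,\E\bigotimes_{i\in I}\pr{y_{\delta(i)}}.
\]
By (F1) their root fidelity is at least $\sqrt{pq}\,\E w_\delta$. By Theorem \ref{thm:ineq}, Proposition \ref{prop:Phi}(b) and Lemma \ref{lem:cycle} it is at most $\Lambda_\delta^N$. There are fewer than $d!$ cycles. So Markov's inequality gives an event $\mathcal E$ of probability at least $1/2$ on which
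\begin{equation}\label{markov}
w_\delta\le\frac{2\,d!\,\Lambda_\delta^N}{\sqrt{pq}}\le c\,e^{o(N)}(\Lambda_\delta/\Lambda)^N\qquad\text{for all cycles }\delta .
\end{equation}
We claim that on $\mathcal E$,
\begin{equation}\label{others}
|W_\pi|\le c\,e^{o(N)}\lambda^N\qquad\text{for all }\pi\notin\{\id,\gamma\}.
\end{equation}

If $\pi$ is not a cycle of length $d$, its decomposition contains a shorter cycle $\delta$. Then $|W_\pi|\le w_\delta$, and \eqref{others} follows from \eqref{markov}.

Suppose that $\pi$ is a cycle of length $d$. Form the directed multigraph with the $2d$ arcs $i\to\gamma(i)$ and $i\to\pi(i)$. Choose $i$ with $j=\pi(i)\ne\gamma(i)$. The arc $i\to j$ and the path of $\gamma$ from $j$ to $i$ form a cycle $\delta$ of length between $2$ and $d-1$. Remove its arcs. The remaining multigraph has at least one arc and no loops, and its in-degrees equal its out-degrees. Hence it contains a cycle $\delta'$. All overlaps have modulus at most $1$, so \eqref{markov} gives
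\[
c\,|W_\pi|\le W_\gamma|W_\pi|\le w_\delta w_{\delta'}\le c^2e^{o(N)}\lambda^N .
\]
This proves \eqref{others}.

For large $N$ it follows that $\Re\langle X|K_d|Y\rangle\ge c/2$ on $\mathcal E$. Define
\[
\Theta=\sqrt p\,X+\sqrt q\,Y,\qquad\omega'=\tfrac14\,\E\big(\mathbf 1_{\mathcal E}\pr\Theta\big).
\]
Since $\pr\Theta\le2p\pr X+2q\pr Y$, we have $\omega'_i\le\rho_i^{\otimes N}$. By Lemma \ref{lem:add}, the numbers $\langle X|K_d|X\rangle$ and $\langle Y|K_d|Y\rangle$ are nonnegative. Therefore $\tr K_d\omega'\ge\sqrt{pq}\,c/8$. Complete $\omega'$ by Lemma \ref{lem:complete}. The added term has a nonnegative expectation of $K_d$, again by Lemma \ref{lem:add}. Hence $\Delta_{C^B}(\brho^{\otimes N})\ge\Lambda^Ne^{-o(N)}$.

\smallskip\noindent(b) Let $X=\bigotimes_ix_i$ be a product of unit vectors. A permutation $\pi\ne\id$ moves at least two parties, so
\[
|\langle X|U_\pi|X\rangle|\le\max_{i<j}|\langle x_i|x_j\rangle|^2\le\sum_{i<j}\langle X|S_{ij}|X\rangle .
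\]
By averaging, $\tr K_d\omega\le d!\sum_{i<j}\tr S_{ij}\omega$ for every fully separable $\omega$. Theorem \ref{thm:tuples} with $\ell=1$ bounds each summand by $\chi^N$. For the lower bound, take the separable coupling from that theorem for a pair attaining $\chi$. Tensor it with the remaining states and use Lemma \ref{lem:add}.

\smallskip\noindent(c) The inequality $\chi\le\Lambda$ follows from (a) and (b). Let $\gamma$ be a cycle with $\gamma(i)=j\ne i$. Take $\ba=\bb=\be_i$ in \eqref{defLambda} and use Proposition \ref{prop:Phi}(d). For every $\alpha\in[0,1]$ this gives
\[
\Lambda_\gamma^2\le\Phi_{1,1}(\rho_i,\rho_j)^2\le\Phi_{\alpha,1-\alpha}(\rho_i,\rho_j)^2=\tr\rho_i^\alpha\rho_j^{1-\alpha}.
\]
Hence $\Lambda\le\sqrt\chi$. The sharpness is shown in Appendix \ref{app:ring}.\qed

\appendix
\section{Isospectral states of a qubit}\label{app:qubit}
Here we evaluate \eqref{zl} for two qubit states with the same positive eigenvalues $e^{\pm\beta}/(2\cosh\beta)$, whose Bloch vectors form an angle $\theta\in[0,\pi]$.

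\begin{proposition}
For these states the rate in Theorem \ref{thm:tuples}(b) is
\begin{equation}\label{qubit}
\Xi=\frac{1}{\cosh\beta}\,\cosh\Big(2\ell\,\operatorname{arsinh}\big(\cos\tfrac\theta2\,\sinh\tfrac\beta{2\ell}\big)\Big).
\end{equation}
\end{proposition}
\begin{proof}
Some unitary exchanges $\rho$ and $\sigma$, so $Q_{\alpha,\ell}=Q_{1-\alpha,\ell}$. By log-convexity the minimum is attained at $\alpha=1/2$. The positive definite matrix
\[
(2\cosh\beta)^{1/\ell}\,\sigma^{1/(4\ell)}\rho^{1/(2\ell)}\sigma^{1/(4\ell)}
\]
has determinant $1$ and trace $2\cosh^2\frac\beta{2\ell}+2\cos\theta\,\sinh^2\frac\beta{2\ell}$. So its eigenvalues are $e^{\pm\mu}$, where $\sinh\frac\mu2=\cos\frac\theta2\,\sinh\frac\beta{2\ell}$. Hence $Q_{1/2,\ell}=\cosh(\ell\mu)/\cosh\beta$.
\end{proof}

For $\ell=1$, formula \eqref{qubit} gives $1-(1-1/\cosh\beta)\sin^2(\theta/2)$. This is the single-copy SWAP-fidelity obtained from \cite[Appendix B.2]{CEFZ}, so in this case the upper bound of Theorem \ref{thm:tuples}(a) is attained at $N=1$. As $\ell\to\infty$, the rate tends to $\cosh(\beta\cos\frac\theta2)/\cosh\beta$.

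\section{Diagonal states on a ring}\label{app:ring}
The following example completes the proof of Theorem \ref{thm:boson}(c). Let $d\ge3$ and $0<\varepsilon<1/2$. With indices taken modulo $d$, put
\[
\rho_i=(1-\varepsilon)\pr i+\varepsilon\pr{i+1}\in\Omega_d,\qquad i\in[d].
\]

\begin{proposition}
For these states $\chi=\varepsilon$ and $\Lambda=\sqrt{\varepsilon(1-\varepsilon)}$. The value $\Lambda$ is attained only by the two cycles $i\mapsto i\pm1$. If any one party is deleted, the bosonic rate drops to $\varepsilon$.
\end{proposition}
\begin{proof}
States that are not neighbours on the ring are orthogonal. So $\Lambda_\gamma=0$ unless the cycle $\gamma$ is a transposition of neighbours or one of the two rotations. For neighbours,
\[
\Phi_{a,b}(\rho_i,\rho_{i+1})=\varepsilon^{a/2}(1-\varepsilon)^{b/2}.
\]
For a rotation the product in \eqref{defLambda} equals $\sqrt{\varepsilon(1-\varepsilon)}$ for all weights. For a transposition of neighbours its minimum is $\varepsilon$. Finally, $\min_\alpha\varepsilon^\alpha(1-\varepsilon)^{1-\alpha}=\varepsilon$.
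\end{proof}

As $\varepsilon\to0$, the ratio $\ln\Lambda/\ln\chi$ tends to $1/2$. For a single copy, the exchange around the ring is carried by the pure coupling $\sqrt{1-\varepsilon}\,|1,2,\ldots,d\rangle+\sqrt\varepsilon\,|2,\ldots,d,1\rangle$, and its tensor powers attain the rate $\Lambda$. Although the marginals commute, Theorem \ref{thm:boson}(b) shows that no sequence of fully separable couplings attains this rate.

\end{document}
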